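# Three Batch-Size Regimes for Dynamic Regret in Constrained Stochastic Saddle-Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy, Chen, Balasubramanian and Mohapatra introduced a function-value regret for tracking $T$ smooth, strongly-convex and strongly-concave games. The saddle points have squared path-length at most $V_T$, and the learner makes $m$ noisy oracle calls per round. We find the minimax order of this regret when the saddle points may lie on the boundary of a compact feasible set. We assume bounded gradients, a constant positive noise level, a sequence of games fixed in advance, and a known $V_T\in[1,T]$. On every fixed product of polytopes or smoothly defined convex bodies, other than a point, the order is

$$T^{2/3}V_T^{1/3}m^{-2/3}\;+\;T^{3/5}V_T^{2/5}m^{-2/5}\;+\;T^{1/3}V_T^{2/3}.$$

This holds with gradient feedback and with two-point bandit feedback, without logarithmic factors. The lower bound holds on every compact convex feasible set with more than one point. The upper bound is attained by rounding gradient descent ascent onto constraints that have recently been almost active. With gradient feedback, we also show that the unrounded method is minimax optimal in the worst case over all feasible sets. For large batches and constant step sizes, however, it is suboptimal already on an interval.

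## 1 Introduction

In online convex optimization with a moving comparator, a learner plays $x_t$, pays $f_t(x_t)-\min f_t$, and then receives information about $f_t$. If the losses are smooth and strongly convex and their minimizers are interior, this payment is comparable to the squared distance to the minimizer. On the boundary the gradient at the minimizer need not vanish, and the payment can be linear in the distance.

Roy et al. [RCBM19] study the saddle-point version of this problem, with targets

$$z_t^*=(x_t^*,y_t^*)=\arg\min_{x\in\mathcal X}\ \arg\max_{y\in\mathcal Y} f_t(x,y),\qquad f_t=\mathbf E_\xi F_t(\cdot,\xi),$$

under the budget $\sum_t\|z_{t+1}^*-z_t^*\|^2\le V_T$. They bound the path regret $\mathfrak R_{DSPP}=\mathbf E\sum_t\|z_t-z_t^*\|^2$ of a mini-batch extragradient method. For $L$-Lipschitz payoffs they then pass to function values through

$$\mathfrak R_{DSPF}:=\mathbf E\sum_{t=1}^T|f_t(z_t)-f_t(z_t^*)|\le 2L\sqrt{T\,\mathfrak R_{DSPP}}. \tag{1}$$

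With batches of size $(T/V_T)^{1/2}$ this gives $O(T^{3/4}V_T^{1/4})$. Even a path regret of $O(V_T)$ would give only $O(\sqrt{TV_T})$. Their extragradient analysis is unconstrained, and their Frank-Wolfe analysis requires interior saddle points. They also ask what gradient descent ascent can achieve for strong notions of regret such as $\mathfrak R_{DSPF}$.

We determine how far $\mathfrak R_{DSPF}$ can be reduced, for every batch size $m$, with no interiority assumption. Under the assumptions of Section 1.4, on a fixed product of polytopes or balls and at a constant noise level, the answer is as follows.

| Batch size | Minimax order of $\mathfrak R_{DSPF}$ |
|---|---|
| $1\le m\le (T/V_T)^{1/4}$ | $T^{2/3}V_T^{1/3}m^{-2/3}$ |
| $(T/V_T)^{1/4}\le m\le (T/V_T)^{2/3}$ | $T^{3/5}V_T^{2/5}m^{-2/5}$ |
| $m\ge (T/V_T)^{2/3}$ | $T^{1/3}V_T^{2/3}$ |

The first row is the familiar rate for tracking in squared distance. The other two rows are caused by the boundary. At the batch size $(T/V_T)^{1/2}$ mentioned above, the optimal regret is of order $T^{2/5}V_T^{3/5}$.

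### 1.1 Motivating Example

**Regularized Matrix Games:** Let $\mathcal X$ and $\mathcal Y$ be simplices, and let $f_t(x,y)=x^\top M_ty+\frac12\|x\|^2-\frac12\|y\|^2$. An action that the equilibrium does not use can become much worse without moving the equilibrium. Such a change costs no path-length, but it hurts a learner who still puts weight on that action.

The following informal calculation explains the exponents. Suppose an action has equilibrium weight $\tau$. A learner who drops it pays about $\tau^2$ in every round. A learner who keeps it pays about $\tau$ each time the weight falls to zero unnoticed and the action then turns bad.

With exact feedback the fall must happen in one step, which uses $\tau^2$ of the budget. Balancing $T\tau^2$ against $V_T/\tau$ gives the last row of the table. With noisy feedback the fall can be spread over $1/(m\tau^2)$ rounds, and it then uses only $m\tau^4$ of the budget. Balancing $T\tau^2$ against $V_T/(m\tau^3)$ gives the middle row.

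### 1.2 Related Work

**Squared Path-Length:** The closest work is that of Zhang et al. [ZYY+17], who introduced the squared path-length for minimization with exact gradients. They prove a lower bound $\Omega(V_T)$, and an upper bound $O(V_T)$ when the gradients at the minimizers are small. If those gradients are only bounded, their theorem gives $O(\sqrt{TV_T})$, as does the path-length bound of [MSJR16]. Taking $\mathcal Y$ to be a point, our results show that neither order is the right one on a polytope or a ball.

For the ordinary path-length $P_T$, the rate $\tilde O(T^{1/3}P_T^{2/3})$ is known against arbitrary comparators [BW22, WYY+26]. Since $P_T$ can be as large as $\sqrt{TV_T}$, this corresponds to the first row of our table at $m=1$.

**Stochastic Tracking and Time-Varying Games:** Cutler, Drusvyatskiy and Harchaoui [CDH23] obtain the rate of the first row for the squared distance to a drifting minimizer. To track function values they assume that the whole gradient field drifts slowly, which excludes the example above. Distance bounds for time-varying games and variational inequalities appear in [DMSV23, HSG24]. Other regret notions for online min-max problems are studied in [VB26]. We know of no earlier bound, upper or lower, with the orders in the last two rows.

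**Borrowed Techniques:** Identifying active constraints by thresholding their slacks is classical [FFK98], and projected stochastic gradient iterates need not identify them [DR21]. Our counters are a capped form of Page's cumulative sum test [Pag54]. Lemma 2.3 is the usual one-step inequality of stochastic tracking, as in [CDH23], with two extra terms retained. Two-point testing and tent-shaped perturbations are standard tools [Tsy09]. They are applied to squared tracking error with several observations per round in [Kho26].

### 1.3 Our Contributions

All results are under the assumptions of Section 1.4.

1. Theorem 3.1 attains the rates in the table on *regular* sets, which include polytopes, balls and their products. It bounds the cumulative duality gap, which dominates $\mathfrak R_{DSPF}$, and it needs only finite noise variance.
2. Theorem 4.1 proves the matching lower bound on every feasible set other than a point, for every randomized algorithm.
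3. Theorem 5.1 shows that, with gradient feedback, projected gradient descent ascent is minimax optimal in the worst case over feasible sets. At a constant noise level that rate is $\sqrt{TV_T}+T^{2/3}V_T^{1/3}m^{-1/6}$.
4. Theorem 5.1 also gives two examples with regret $\Omega(\sqrt{TV_T})$ and no noise. One is a ball in $\mathbb R^3$ cut by two half-spaces, and applies to every algorithm. The other is an interval, and applies to gradient descent ascent with any constant step size in $(0,1]$. So neither regularity nor rounding can be dropped from Theorem 3.1.

### 1.4 Preliminaries

**Notations:** Norms are Euclidean. We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$ and $A_t=(\nabla_xf_t,-\nabla_yf_t)$. The projection onto a set $S$ is $\mathcal P_S$. Expectation conditional on everything before the oracle calls of round $t$ is $\mathbf E_t$.

**Assumption 1.1 (Sets and Payoffs).** The sets $\mathcal X,\mathcal Y$ are nonempty, compact and convex, with diameters at most $1$. The differentiable functions $f_1,\dots,f_T$ are fixed before play. On $\mathcal Z$, each $f_t$ is $1$-strongly convex in $x$ and $1$-strongly concave in $y$, satisfies $\|\nabla f_t\|\le L$, and has an $L_G$-Lipschitz gradient. Here $L\ge3$ and $L_G\ge2$.

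The two unit normalizations are a choice of scale. The conditions on $L$ and $L_G$ leave room for the hard instances. The operator $A_t$ is $1$-strongly monotone and $L_G$-Lipschitz on $\mathcal Z$.

In round $t$ the learner commits to $z_t\in\mathcal Z$. It then makes $m$ calls, at points of its choice, to one of the following oracles. Each call uses a fresh independent sample $\xi$.

**Assumption 1.2 (First-order Oracle).** A call at $z\in\mathcal Z$ returns $\nabla F_t(z,\xi)$, where $\mathbf E\nabla F_t(z,\xi)=\nabla f_t(z)$ and $\mathbf E\|\nabla F_t(z,\xi)-\nabla f_t(z)\|^2\le\sigma^2$.

**Assumption 1.3 (Zeroth-order Oracle).** The moment conditions of Assumption 1.2 hold, and $\nabla F_t(\cdot,\xi)$ is $L_G$-Lipschitz on $\mathbb R^d$. A call returns the values of $F_t(\cdot,\xi)$ at two points of $\mathbb R^d$.

**Definition 1.1 (Uncertainty Set).** Let $h_t=\|z_{t+1}^*-z_t^*\|$ for $1\le t<T$, and $h_t=0$ otherwise. The class $\mathcal M_T$ consists of the sequences that satisfy Assumption 1.1 and $\sum_th_t^2\le V_T$.

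Throughout, $T\ge36$, $1\le V_T\le T$ and $v=V_T/T$. The learner knows all these parameters.

**Definition 1.2 (Gap Regret).** Let $\mathrm{Gap}_t(x,y)=\max_{y'\in\mathcal Y}f_t(x,y')-\min_{x'\in\mathcal X}f_t(x',y)$, and let $\mathfrak R_{Gap}=\mathbf E\sum_t\mathrm{Gap}_t(z_t)$.

Both $f_t(x,y)$ and $f_t(z_t^*)$ lie between the minimum and the maximum in this definition. Hence

$$\mathfrak R_{DSPF}\le\mathfrak R_{Gap}\le\sqrt2\,LT. \tag{2}$$

We prove upper bounds for $\mathfrak R_{Gap}$ and lower bounds for $\mathfrak R_{DSPF}$, so every result applies to both.

**Definition 1.3 (Regular Set).** A compact convex set $\mathcal Z$ is $(k,H)$-*regular* if $\mathcal Z=\{z\in\mathcal S:a_i(z)\ge0,\ i=1,\dots,k\}$, where $\mathcal S$ is an affine subspace and the $a_i$ are concave differentiable functions on $\mathcal S$ with the following properties.

- (R1) On $\mathcal Z$, each $a_i$ is $1$-Lipschitz and has an $H$-Lipschitz gradient.
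- (R2) Some $z^\circ\in\mathcal Z$ has $a_i(z^\circ)\ge1/H$ for all $i$.
- (R3) For every $p\in\mathcal Z$ and $r\in[0,1/H]$, some $z\in\mathcal Z$ with $\|z-p\|\le Hr$ has $a_i(z)=0$ for all $i$ such that $a_i(p)\le r$.

We fix a measurable choice of the point in (R3) and call it $\mathrm{round}(p,r)$. On a simplex, one can set the small coordinates to zero and renormalize.

**Lemma 1.1.** The following sets are regular for some $k$ and $H$:

- (a) polytopes;
- (b) compact sets $\{a\ge0\}$, where $a$ is concave, differentiable, positive somewhere, and has a Lipschitz gradient on the set;
- (c) products of two regular sets.

The sets in (b) are the smoothly defined bodies of the abstract. The proof is in Section 7.

## 2 Algorithms for Constrained Nonstationary Saddle-Point Optimization

Both algorithms below maintain an iterate $p_t\in\mathcal Z$ and use a step size $\eta\le1/(8L_G^2)$. They differ only in the point that they play.

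### 2.1 Gradient Estimator

We use mini-batch estimators like those of [RCBM19]. In the first-order setting we average $\nabla F_t(p_t,\xi_j)$ over $j\le m$. In the zeroth-order setting we average the Gaussian differences [NS17]

$$\nu^{-1}\big(F_t(p_t+\nu u_j,\xi_j)-F_t(p_t,\xi_j)\big)u_j,\qquad u_j\sim N(0,I_d).$$

Let $g_t$ be the average with the sign of its $y$-block reversed, and let $\Delta_t=g_t-A_t(p_t)$. Put

$$s_1=\sigma/\sqrt m,\qquad s_0=2\sqrt{(d+2)(L^2+\sigma^2)/m},\qquad \nu=\frac{\sqrt\eta\,s_0}{L_G(d+4)^{3/2}}.$$

**Lemma 2.1.** With $s=s_1$ in the first-order setting and $s=s_0$ in the zeroth-order setting,

$$\mathbf E_t\|\Delta_t\|^2\le s^2,\qquad\|\mathbf E_t\Delta_t\|^2\le\eta s^2. \tag{3}$$

**Proof.** The first-order case is immediate. In the zeroth-order case, each summand equals $\langle\nabla F_t(p_t,\xi_j),u_j\rangle u_j$ plus a remainder of norm at most $L_G\nu\|u_j\|^3/2$. The average of the main terms is unbiased, with variance at most $(d+2)(L^2+\sigma^2)/m=s_0^2/4$. Since $\mathbf E\|u_j\|^6\le(d+4)^3$, the average remainder has root mean square at most $\sqrt\eta\,s_0/2$. Both claims follow. ∎

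### 2.2 Gradient Descent Ascent

> **Algorithm 1 (GDA).** Start from any $p_1\in\mathcal Z$. In round $t$, play $z_t=p_t$, compute $g_t$, and set $p_{t+1}=\mathcal P_{\mathcal Z}(p_t-\eta g_t)$.

Define

$$e_t=\|p_t-z_t^*\|,\qquad D_t=\|p_{t+1}-p_t\|,\qquad N_t(z)=\langle A_t(z_t^*),z-z_t^*\rangle .$$

By the optimality conditions, $N_t\ge0$ on $\mathcal Z$. This function vanishes identically when $z_t^*$ is interior, and it carries the whole effect of the boundary.

**Lemma 2.2.** For $z\in\mathcal Z$, $\ \mathrm{Gap}_t(z)\le N_t(z)+\frac12L_G^2\|z-z_t^*\|^2$.

**Proof.** For $z'=(x',y')\in\mathcal Z$, strong convexity and concavity give

$$\begin{aligned}f_t(x,y')-f_t(x',y)&\le\langle A_t(z),z-z'\rangle-\tfrac12\|z-z'\|^2\\&=N_t(z)-N_t(z')+\langle A_t(z)-A_t(z_t^*),z-z'\rangle-\tfrac12\|z-z'\|^2 .\end{aligned}$$

We have $N_t(z')\ge0$, and the last two terms sum to at most $\frac12\|A_t(z)-A_t(z_t^*)\|^2$. ∎

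**Lemma 2.3.** Under (3), for every sequence in $\mathcal M_T$,

$$\mathbf E_t\Big[e_{t+1}^2+\tfrac12D_t^2+2\eta N_t(p_{t+1})\Big]\le\Big(1-\frac\eta2\Big)e_t^2+7\eta^2s^2+\frac{3h_t^2}\eta, \tag{4}$$

where $z_{T+1}^*:=z_T^*$. Consequently,

$$\mathbf E\sum_{t=1}^T\Big[e_t^2+\frac{D_t^2}\eta+4N_t(p_{t+1})\Big]\le14T\eta s^2+\frac{8V_T}{\eta^2}. \tag{5}$$

**Proof.** Let $w=g_t-A_t(z_t^*)$. The projection inequality and Young's inequality give

$$\begin{aligned}\|p_{t+1}-z_t^*\|^2&\le e_t^2-D_t^2-2\eta\langle g_t,p_{t+1}-z_t^*\rangle\\&\le e_t^2-\tfrac12D_t^2-2\eta N_t(p_{t+1})-2\eta\langle w,p_t-z_t^*\rangle+2\eta^2\|w\|^2 .\end{aligned}$$

By strong monotonicity and (3),

$$\mathbf E_t\langle w,p_t-z_t^*\rangle\ge e_t^2-\sqrt\eta\,s\,e_t\ge\tfrac34e_t^2-\eta s^2.$$

Also $\mathbf E_t\|w\|^2\le2L_G^2e_t^2+2s^2$. Since $4\eta^2L_G^2\le\eta/2$, we obtain

$$\mathbf E_t\Big[\|p_{t+1}-z_t^*\|^2+\tfrac12D_t^2+2\eta N_t(p_{t+1})\Big]\le(1-\eta)e_t^2+6\eta^2s^2 .$$

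Multiply by $1+\eta/2$ and use $e_{t+1}^2\le(1+\eta/2)\|p_{t+1}-z_t^*\|^2+(1+2/\eta)h_t^2$. This gives (4). For (5), sum (4), use $e_1^2\le2\le V_T/\eta$, and multiply by $2/\eta$. ∎

### 2.3 Gradient Descent Ascent with Rounding

On a regular set it is natural to round $p_t$ onto every constraint whose slack is small. However, noise sometimes pushes $p_t$ away from an active constraint, and the learner is then exposed to a first-order loss. We therefore keep a counter for each constraint. Time spent near the constraint builds up credit, and rounding continues until the credit is used up.

> **Algorithm 2 (Rounded GDA).** Input: step size $\eta$, threshold $\tau$, integer $K\ge1$. Start from any $p_1\in\mathcal Z$, with counters $Q_{i,1}=0$. In round $t$:
>
> 1. Call constraint $i$ *near* if $a_i(p_t)\le2\tau$. Call it *flagged* if it is near or $Q_{i,t}>0$.
> 2. Let $r_t$ be the largest value of $a_i(p_t)$ over flagged $i$, or $0$ if none is flagged.
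> 3. Play $z_t=\mathrm{round}(p_t,r_t)$ if $r_t\le1/H$. Otherwise play $z_t=p_t$.
> 4. Set $Q_{i,t+1}=\min\{Q_{i,t}+1,K\}$ if $i$ is near, and $Q_{i,t+1}=\max\{Q_{i,t}-1,0\}$ otherwise.
> 5. Compute $g_t$ at $p_t$ and set $p_{t+1}=\mathcal P_{\mathcal Z}(p_t-\eta g_t)$.

The iterates $p_t$ are those of Algorithm 1, so Lemma 2.3 applies to them.

## 3 Dynamic Regret Bounds on Regular Sets

Define

$$\tau(v,s)=\min\Big\{1,\ \max\big\{v^{1/3},\,(vs^2)^{1/5},\,(vs^4)^{1/6}\big\}\Big\}. \tag{6}$$

**Theorem 3.1.** Let $\mathcal Z$ be $(k,H)$-regular. Put $s=s_1$ under the first-order oracle and $s=s_0$ under the zeroth-order oracle. Run Algorithm 2 with

$$\tau=\tau(v,s),\qquad\eta=\min\Big\{\frac1{8L_G^2},\frac{\tau^2}{112s^2}\Big\},\qquad K=\big\lceil(\eta\tau)^{-1/2}\big\rceil, \tag{7}$$

where $\eta=1/(8L_G^2)$ if $s=0$. Then for every sequence in $\mathcal M_T$,

$$\mathfrak R_{Gap}\le C\,T\tau^2\le C\Big(T^{1/3}V_T^{2/3}+s^{4/5}T^{3/5}V_T^{2/5}+s^{4/3}T^{2/3}V_T^{1/3}\Big),$$

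where $C$ depends only on $L,L_G,k,H$.

**Remark 1.** If $A_t(z_t^*)=0$ for all $t$, then Lemma 2.2 and (5) show that GDA with a tuned step size has regret $O(V_T+s^{4/3}T^{2/3}V_T^{1/3})$. The first two terms in Theorem 3.1 are thus the cost of allowing boundary solutions.

The proof separates two kinds of error. Flagging a constraint costs the square of its slack. *Missing* a constraint, which means leaving it unflagged while it is active at $z_t^*$, costs a first-order amount. Lemma 3.1 makes this split, and Lemmas 3.2 and 3.3 bound the two totals. In this section the parameters are those in (7), and $C$ denotes constants depending only on $L,L_G,k,H$.

**Lemma 3.1.** Let $I_{i,t}$ be the indicator that $a_i(z_t^*)=0$ and $i$ is not flagged in round $t$. Then

$$\mathrm{Gap}_t(z_t)\le C\Big(e_t^2+r_t^2+N_t(p_{t+1})+\frac{D_t^2}\tau\sum_{i=1}^kI_{i,t}\Big).$$

**Proof.** If $r_t>1/H$, then $\mathrm{Gap}_t(z_t)\le\sqrt2L\le\sqrt2LH^2r_t^2$. So assume $r_t\le1/H$, in which case $\|z_t-p_t\|\le Hr_t$.

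The point $z_t^*$ minimizes the affine function $N_t$ over $\mathcal Z$, and (R2) is Slater's condition. The Karush-Kuhn-Tucker theorem gives multipliers $\lambda_i\ge0$ with $\lambda_ia_i(z_t^*)=0$ and

$$N_t(z)=\sum_i\lambda_i\langle\nabla a_i(z_t^*),z-z_t^*\rangle\qquad(z\in\mathcal S).$$

Concavity and (R1) then give, for $z\in\mathcal Z$,

$$\sum_i\lambda_ia_i(z)\le N_t(z)\le\sum_i\lambda_i\Big(a_i(z)+\frac H2\|z-z_t^*\|^2\Big). \tag{8}$$

The left inequality at $z^\circ$ shows that $\sum_i\lambda_i\le\sqrt2HL$. The right inequality and Lemma 2.2 therefore yield

$$\mathrm{Gap}_t(z_t)\le\sum_i\lambda_ia_i(z_t)+C(e_t^2+r_t^2).$$

Consider an index with $\lambda_ia_i(z_t)>0$. Then $a_i(z_t^*)=0$, and $a_i(p_t)>r_t$ by (R3). Hence $i$ is not flagged, so $I_{i,t}=1$ and $a_i(p_t)>2\tau$. Moreover,

$$a_i(z_t)\le a_i(p_t)+Hr_t\le(1+H)a_i(p_t).$$

Either $a_i(p_t)\le2a_i(p_{t+1})$, or $D_t>a_i(p_t)/2>\tau$. In the second case $a_i(p_t)<2D_t\le2D_t^2/\tau$. In both cases

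$$a_i(z_t)\le2(1+H)\big(a_i(p_{t+1})+I_{i,t}D_t^2/\tau\big).$$

Multiply by $\lambda_i$, sum over these indices, and apply the left inequality of (8) at $p_{t+1}$. ∎

**Lemma 3.2 (Cost of Flags).** On every sample path,

$$\sum_{t=1}^Tr_t^2\le k\Big(16T\tau^2+8\sum_{t=1}^Te_t^2+\frac{64V_T}{\eta\tau}\Big).$$

**Proof.** Fix $i$. It suffices to bound the sum of $a_i(p_t)^2$ over the rounds in which $i$ is flagged by the expression in parentheses. A round in which $i$ is near contributes at most $4\tau^2$.

To handle the other rounds, keep a queue of round indices. A near round appends its own index, and discards the oldest entry if the length then exceeds $K$. Any other round removes the oldest entry, if there is one. The length of the queue equals the counter. So each round $t$ that is flagged but not near removes the index $t'$ of an earlier near round, and the map $t\mapsto t'$ is injective.

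Strictly between $t'$ and $t$ there are at most $K-1$ near rounds, since otherwise $t'$ would have been discarded. There are also at most $K-1$ other rounds, since each of them removes an entry ahead of $t'$. Hence $t-t'<2K$. Using $a_i(p_{t'})\le2\tau$ and the Cauchy-Schwarz inequality,

$$a_i(p_t)^2\le\big(2\tau+e_{t'}+e_t+\|z_t^*-z_{t'}^*\|\big)^2\le16\tau^2+4e_{t'}^2+4e_t^2+8K\sum_{j=t-2K}^{t-1}h_j^2 .$$

The total over all flagged rounds is at most $16T\tau^2+8\sum_te_t^2+16K^2V_T$. Finally, $K^2\le4/(\eta\tau)$. ∎

Bounding the misses directly by (5) would leave a noise term $T\eta^2s^2/\tau$, which can be much larger than $T\tau^2$. The next lemma shows that the counters remove this term.

**Lemma 3.3 (Cost of Misses).** For every $i$,

$$\mathbf E\sum_{t=1}^TI_{i,t}D_t^2\le16T\tau^3+\frac{264V_T}\eta .$$

**Proof.** Fix $i$ and put

$$\rho=\eta/16,\qquad b_t=a_i(z_t^*),\qquad U_t=e_t^2+\tau^2,\qquad\gamma_t=\exp(-2\rho Q_{i,t})\le1 .$$

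We first show that the potential $\gamma_tU_t$ contracts while $z_t^*$ is close to the constraint. We then charge the other rounds to the path-length.

*Step 1: a recursion for the potential.* By (7), $7\eta^2s^2\le\rho\tau^2$. So (4) gives

$$\mathbf E_t\big[U_{t+1}+\tfrac12D_t^2\big]\le B_t+3h_t^2/\eta,\qquad B_t:=(1-8\rho)e_t^2+(1+\rho)\tau^2. \tag{9}$$

We claim that

$$\gamma_{t+1}B_t\le e^{-\rho}\gamma_tU_t+2\rho\tau^2e^{-2\rho K}+4\rho\tau^2\,\mathbf 1\{b_t>\tau\}. \tag{10}$$

There are three cases.

- If $i$ is near and $Q_{i,t}<K$, then $\gamma_{t+1}=e^{-2\rho}\gamma_t$ and $B_t\le e^\rho U_t$.
- If $i$ is near and $Q_{i,t}=K$, then $\gamma_{t+1}=\gamma_t=e^{-2\rho K}$ and $B_t\le(1-\rho)U_t+2\rho\tau^2$.
- If $i$ is not near, then $\gamma_{t+1}\le e^{2\rho}\gamma_t$ and $B_t=(1-3\rho)U_t+\rho(4\tau^2-5e_t^2)$. The last term is at most $4\rho\tau^2$. It is negative when $b_t\le\tau$, because then $e_t\ge a_i(p_t)-b_t>\tau$.

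Each case gives (10). Since $e^{-x}\le x^{-2}$ for $x>0$ and $(2\rho K)^2\ge\eta/(64\tau)$, the middle term of (10) is at most $8\tau^3$.

The weight $\gamma_{t+1}$ is determined before the oracle calls of round $t$. It equals $1$ whenever $i$ is not flagged in round $t$. Multiply (9) by $\gamma_{t+1}$ and take expectations. With $Y_t=\mathbf E[\gamma_tU_t]$, we get

$$Y_{t+1}+\tfrac12\mathbf E[I_{i,t}D_t^2]\le e^{-\rho}Y_t+8\tau^3+\frac{3h_t^2}\eta+4\rho\tau^2\mathbf 1\{b_t>\tau\}. \tag{11}$$

*Step 2: summation with deterministic weights.* Let $t^+$ be the first round in $[t,T]$ with $b_{t^+}=0$. Set $\omega_t=e^{-\rho(t^+-t)}$, or $\omega_t=0$ if there is no such round. These weights are deterministic because the functions are fixed in advance. They satisfy $e^{-\rho}\omega_t\le\omega_{t-1}$, and $\omega_t=1$ whenever $b_t=0$.

Multiply (11) by $\omega_t$ and sum. The terms in $Y$ telescope, and $I_{i,t}=0$ unless $b_t=0$. Therefore

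$$\tfrac12\mathbf E\sum_tI_{i,t}D_t^2\le Y_1+8T\tau^3+\frac{3V_T}\eta+4\rho\sum_{t:\,b_t>\tau}\tau^2\omega_t. \tag{12}$$

Suppose $b_t>\tau$ and $\omega_t>0$, and let $j=t^+-t$. Then $\tau<b_t-b_{t^+}\le\sum_{l=0}^{j-1}h_{t+l}$. By Cauchy-Schwarz and $je^{-\rho j/2}\le1/\rho$,

$$\tau^2\omega_t\le je^{-\rho j}\sum_{l=0}^{j-1}h_{t+l}^2\le\frac1\rho\sum_{l\ge0}e^{-\rho(l+1)/2}h_{t+l}^2 .$$

Since $\sum_{l\ge0}e^{-\rho(l+1)/2}\le2/\rho$, the last term of (12) is at most $8V_T/\rho=128V_T/\eta$. Together with $Y_1\le3\le V_T/\eta$, this proves the lemma. ∎

**Proof of Theorem 3.1.** If $\tau=1$, use (2). Otherwise $\tau$ equals the maximum in (6). Sum Lemma 3.1 over $t$, and apply Lemmas 3.2 and 3.3, inequality (5), and $\eta s^2\le\tau^2$. This gives

$$\mathfrak R_{Gap}\le CT\Big(\tau^2+\frac v{\eta^2}+\frac v{\eta\tau}\Big).$$

Since $1/\eta\le C(1+s^2/\tau^2)$ and $\tau\le1$,

$$\mathfrak R_{Gap}\le CT\Big(\tau^2+\frac v\tau+\frac{vs^2}{\tau^3}+\frac{vs^4}{\tau^4}\Big).$$

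By (6), each term in parentheses is at most $\tau^2$. ∎

## 4 Dynamic Regret Lower Bounds on Every Feasible Set

**Theorem 4.1.** Let $\mathcal X,\mathcal Y$ be as in Assumption 1.1, scaled so that one of them has diameter $1$. Let $s=\sigma/\sqrt m\ge0$. For every randomized algorithm using either oracle, there are a sequence in $\mathcal M_T$ and an admissible oracle such that

$$\mathfrak R_{DSPF}\ge c\,T\,\tau(v,s)^2,$$

where $c>0$ is an absolute constant. This remains true if each call reveals the whole sample function $F_t(\cdot,\xi)$.

**Remark 2.** In the first-order setting, Theorems 3.1 and 4.1 match for all $\sigma\ge0$ and all $m$. In the zeroth-order setting they match for fixed $d$, $L$ and $\sigma>0$, because $s_0/s_1$ is then a constant. This proves the table in Section 1.

**Remark 3.** Theorem 4.3 of [RCBM19] states a bound $O(V_T^{1/4}+\sigma\sqrt T)$ for a weaker regret, in which the absolute value is outside the sum. When $\mathcal Y$ is a point, that regret equals $\mathfrak R_{DSPF}$ and is therefore $\Omega(T^{1/3}V_T^{2/3})$. So that bound cannot hold as stated. Its proof bounds $\sum_t\|x_{t+1}^*-x_t^*\|$ by a multiple of $\sqrt{V_T}$, whereas this sum can be of order $\sqrt{TV_T}$.

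The proof of Theorem 4.1 follows the example of Section 1.1. One extra difficulty is specific to saddle points: the learner could make a deliberate error in $y$ to cancel its error in $x$. Lemma 4.1 prevents this by randomizing the curvature in $y$, which costs no path-length. Lemma 4.2 bounds what the learner can infer from its samples.

Fix $y_0\in\mathcal Y$. All our hard instances have the form

$$F_t(x,y,\xi)=\tfrac12\|x\|^2-\langle\theta_t+\xi,x\rangle-\tfrac{\kappa_t}2\|y-y_0\|^2, \tag{13}$$

where $\mathrm{dist}(\theta_t,\mathcal X)\le1$, $\kappa_t\in\{1,2\}$, $\mathbf E\xi=0$ and $\|\xi\|\le\sigma$. They satisfy Assumptions 1.1–1.3, with $x_t^*=\mathcal P_{\mathcal X}(\theta_t)$ and $y_t^*=y_0$. A sample function is determined by $\kappa_t$ and the *observation* $\theta_t+\xi$. The excess loss in $x$ is

$$\mathcal E_t(x)=\tfrac12\|x-x_t^*\|^2+\langle x_t^*-\theta_t,x-x_t^*\rangle. \tag{14}$$

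**Lemma 4.1.** Let $(\theta_t)$ be a random sequence that always satisfies $\sum_t\|x_{t+1}^*-x_t^*\|^2\le V_T$. Suppose that $\mathbf E\sum_t\mathcal E_t(x_t)\ge R$ whenever each $x_t\in\mathcal X$ is a function of the observations before round $t$ and of independent randomness. Then every algorithm has $\mathfrak R_{DSPF}\ge R/4$ on some sequence in $\mathcal M_T$.

**Proof.** Draw the $\kappa_t$ independently and uniformly from $\{1,2\}$, independently of everything else. Write $a=\mathcal E_t(x_t)$ and $b=\frac12\|y_t-y_0\|^2$. Then $f_t(z_t)-f_t(z_t^*)=a-\kappa_tb$, and $\kappa_t$ is independent of $(a,b)$. We have

$$\tfrac12|a-b|+\tfrac12|a-2b|\ge\tfrac12|a-b|+\tfrac12|a/2-b|\ge a/4 .$$

So the regret, averaged over $(\theta_t,\kappa_t)_t$, is at least $R/4$. Some realization attains at least the average. ∎

Let $\zeta$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. It has mean zero.

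**Lemma 4.2.** Let $P$ and $P'$ be the laws of $(\mu_l+\beta\zeta_l)_{l\le N}$ and $(\mu_l'+\beta\zeta_l)_{l\le N}$, where $\beta>0$ and the $\zeta_l$ are independent copies of $\zeta$. If $|\mu_l-\mu_l'|\le\varepsilon$ for all $l$, then

$$\mathrm{TV}(P,P')\le\frac{\pi\varepsilon\sqrt N}{2\beta}.$$

**Proof.** The square root $\psi$ of the density of $\zeta$ is absolutely continuous on $\mathbb R$, with $\|\psi'\|_2=\pi/2$. Hence $\|\psi-\psi(\cdot-x)\|_2\le\pi|x|/2$. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products and is at least $\mathrm{TV}(P,P')^2$ [Tsy09, Section 2.4]. ∎

**Proof of Theorem 4.1.** By exchanging the players and changing the sign of the payoffs, we may assume that $\mathcal X$ has diameter $1$. If $vs^4>1$, lower the noise level until $vs^4=1$. This leaves $\tau(v,s)=1$ unchanged. So we may assume that $\tau=\tau(v,s)$ equals the maximum in (6).

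*Step 1: reduction to a segment.* Translate $\mathcal X$ so that a diameter has endpoints $0$ and $u$. Every $x\in\mathcal X$ satisfies $\|x-u\|\le1=\|u\|$, and so $\langle x,u\rangle\ge0$. Take $\xi=\sigma\zeta u$ and $\theta_t=\vartheta_tu$, with $\vartheta_t\in[0,1]\cup\{-1\}$. Then $x_t^*=\max\{\vartheta_t,0\}u$. Writing $\chi_t=\langle x_t,u\rangle$, formula (14) gives

$$\mathcal E_t(x_t)\ge\tfrac12(\chi_t-\vartheta_t)^2\ \text{ if }\vartheta_t\ge0,\qquad\mathcal E_t(x_t)\ge\chi_t\ \text{ if }\vartheta_t=-1. \tag{15}$$

*Step 2: the random sequence.* Set

$$\alpha=\frac\tau{10},\qquad n=1+\Big\lfloor\frac{s^2}{\tau^2}\Big\rfloor,\qquad\delta=\min\Big\{\frac12,n\alpha\Big\},\qquad M=\Big\lfloor\frac{nV_T}{2\alpha^2}\Big\rfloor\ge\frac{nV_T}{4\alpha^2}.$$

From $\tau^6\ge vs^4$ we get $s^2/\tau^2\le\tau/\sqrt v\le\sqrt T$. Hence $5n\le T$. Form $J=\lfloor T/(5n)\rfloor\ge T/(10n)$ consecutive blocks of $5n$ rounds, and put $\vartheta_t=\alpha$ in any leftover rounds. The *window* of a block is its middle $n$ rounds.

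A block is *flat* if $\vartheta_t=\alpha$ throughout. It has a *dip at* $j$, where $j$ is in its window, if

$$\vartheta_j=-1,\qquad\vartheta_t=\alpha\min\Big\{1,\frac{|t-j|}{2n-1}\Big\}\quad(t\ne j).$$

Every block starts and ends at height $\alpha$. A dip has squared path-length $2\alpha^2/(2n-1)\le2\alpha^2/n$.

Call a block *live* if fewer than $M$ dips precede it. A live block is flat with probability $1-\delta$, and otherwise has a dip at a uniformly random round of its window. All other blocks are flat. There are at most $M$ dips, so the budget $V_T$ always holds.

*Step 3: each block is live with probability at least $1/2$.* We have

$$\min\{\tau^3/n,\ \tau^2/n^2\}\le v .$$

Indeed, $n\ge\max\{1,s^2/\tau^2\}$. So the first entry is at most $v$ if $\tau^3=v$ or $\tau^5=vs^2$, and the second is at most $v$ if $\tau^6=vs^4$. It follows that $\delta\alpha^2/n^2\le v/100$. By Markov's inequality, the probability of reaching $M$ dips is at most

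$$\frac{\delta J}M\le\frac{4\delta\alpha^2}{5n^2v}<\frac12 .$$

*Step 4: the loss in a live block.* Condition on the history before a live block and on the independent randomness. Let $P_0$ and $P_j$ denote probabilities given a flat block and given a dip at $j$. Take a round $t$ in the window such that at least $n/2$ rounds $j$ of the window satisfy $j\ge t$. There are at least $n/2$ such rounds $t$. Let $S=\{\chi_t>3\alpha/4\}$.

For $j\ge t$, the parameters before round $t$ under $P_0$ and $P_j$ differ in at most $2(n-1)$ rounds, and by at most $\alpha$. If $n=1$, they do not differ at all. If $n>1$, Lemma 4.2 gives

$$|P_j(S)-P_0(S)|\le\frac{\pi\alpha\sqrt{2(n-1)}}{2s}\le\frac{\pi\alpha}{\sqrt2\,\tau}<\frac14 .$$

Suppose first that $P_0(S)\le1/2$. In a flat block, the complement of $S$ costs at least $\alpha^2/32$ by (15). The expected loss in round $t$ is then at least $\alpha^2/128$.

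Suppose next that $P_0(S)>1/2$. Then $P_j(S)\ge1/4$ for every $j\ge t$ in the window, and there are two cases.

- If $\delta=n\alpha$, the dip is at $t$ with probability $\alpha$, and $S$ then costs at least $3\alpha/4$. The expected loss is at least $3\alpha^2/16$.
- If $\delta=1/2$, the dip is at some $j\ge t$ with probability at least $1/4$. Then $\vartheta_t=-1$ or $0\le\vartheta_t\le\alpha/2$, so $S$ costs at least $\alpha^2/32$. The expected loss is at least $\alpha^2/512$.

Summing over these rounds and over the blocks,

$$\mathbf E\sum_t\mathcal E_t(x_t)\ge\frac J2\cdot\frac n2\cdot\frac{\alpha^2}{512}\ge\frac{T\alpha^2}{20480}.$$

Lemma 4.1 completes the proof. ∎

## 5 Regret Analysis of Gradient Descent Ascent

We now drop regularity. With $s=\sigma/\sqrt m$, define

$$\phi(v,s)=\min\Big\{1,\ \max\big\{v^{1/2},\,(vs)^{1/3},\,(vs^4)^{1/3}\big\}\Big\}.$$

**Theorem 5.1.** Consider the first-order oracle.

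- (a) On any sets as in Assumption 1.1, Algorithm 1 with $\eta=(8L_G^2)^{-1}\min\{1,(v/s^2)^{1/3}\}$ has $\mathfrak R_{Gap}\le CT\phi(v,s)$ on $\mathcal M_T$. The constant $C$ depends only on $L$ and $L_G$.
- (b) Let $\mathcal X=\{x\in\mathbb R^3:\|x\|^2\le x_3,\ |x_2|\le x_3\}$, with any $\mathcal Y$ as in Assumption 1.1. Even when $\sigma=0$, every algorithm has $\mathfrak R_{DSPF}\ge\sqrt{TV_T}/128$ on some sequence in $\mathcal M_T$.
- (c) For every $v$ and $s$ there is a set $\mathcal X$, which may depend on $v$ and $s$, on which every algorithm has worst-case regret $\mathfrak R_{DSPF}\ge cT\phi(v,s)$. The constant $c>0$ is absolute.
- (d) Let $\mathcal X=[0,1]$, let $\mathcal Y$ be a point, and let $\sigma=0$. For every constant step size $\eta\in(0,1]$, Algorithm 1 has $\mathfrak R_{DSPF}\ge\sqrt{TV_T}/54$ on some sequence in $\mathcal M_T$.

**Remark 4.** After rescaling, the three constraints defining the set in (b) satisfy (R1) and (R2). So Theorem 3.1 fails without (R3). On this set, the order $\sqrt{TV_T}$ that (1) gives from a path regret of $O(V_T)$ cannot be improved. One of the sets used in (c) is a box of growing dimension, so the constant in Theorem 3.1 cannot be uniform over polytopes.

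**Proof of Theorem 5.1.**

**(a)** By Lemma 2.2,

$$\mathrm{Gap}_t(p_t)\le N_t(p_{t+1})+LD_t+\tfrac12L_G^2e_t^2 .$$

Put $\varepsilon=\eta s^2+v/\eta^2$. Inequality (5) and Cauchy-Schwarz give $\mathfrak R_{Gap}\le CT(\varepsilon+\sqrt{\eta\varepsilon})$. If $s^2\le v$, then $\varepsilon\le Cv$, and the bound is $CT\sqrt v$. Otherwise $\varepsilon\le C(vs^4)^{1/3}$ and $\eta\varepsilon\le C(vs)^{2/3}$. The cap at order $T$ comes from (2).

**(b)** The set lies in a ball of diameter $1$. Let

$$h=\sqrt v/4,\qquad w=\sqrt{h-2h^2},\qquad x^\pm=(w,\pm h,h)\in\mathcal X,\qquad\theta^\pm=x^\pm-\tfrac12(0,\mp1,1).$$

For $x\in\mathcal X$ we have $\langle x^\pm-\theta^\pm,x-x^\pm\rangle=(x_3\mp x_2)/2\ge0$. Hence $\mathcal P_{\mathcal X}(\theta^\pm)=x^\pm$.

Draw the $\theta_t$ independently and uniformly from $\{\theta^+,\theta^-\}$. Each squared step is at most $4h^2\le v$. By (14), the expected excess loss of any point $x\in\mathcal X$ is at least

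$$\tfrac12(x_1-w)^2+\tfrac12x_3\ge\tfrac12(x_1-w)^2+\tfrac12x_1^2\ge\frac{w^2}4\ge\frac{\sqrt v}{32}.$$

The play in round $t$ is independent of $\theta_t$, so Lemma 4.1 applies.

**(c)** If $s\le\sqrt v$, use part (b). If $s\ge1$, use Theorem 4.1 on an interval. It remains to treat $\sqrt v\le s\le1$, where $\phi(v,s)=(vs)^{1/3}$. Let

$$n=\big\lfloor(s^2/v)^{1/3}\big\rfloor,\qquad\alpha=(vs)^{1/3}/9,\qquad\mathcal X=[-\alpha,\alpha]^{2n}.$$

The squared diameter is $8n\alpha^2\le1$. Let $\xi$ have independent coordinates, each distributed as $\sigma\zeta/\sqrt{2n}$.

For $j\in\mathbb Z$, let $\mathbf u_j$ be the coordinate vector with index $j$ modulo $2n$, and let $\epsilon_j$ be independent uniform signs. Define

$$x_t^*=\alpha\sum_{j}\epsilon_j\max\Big\{0,1-\frac{|t-j|}n\Big\}\mathbf u_j,\qquad\theta_t=x_t^*+\epsilon_t\mathbf u_t .$$

Tents in the same coordinate do not overlap, so $x_t^*\in\mathcal X$. Since $\langle x_t^*,\mathbf u_t\rangle=\epsilon_t\alpha$, we indeed have $x_t^*=\mathcal P_{\mathcal X}(\theta_t)$. Every coordinate moves by $\alpha/n$ per round. Each squared step is therefore $2\alpha^2/n\le v$, where we used $n\ge\frac12(s^2/v)^{1/3}$.

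By (14), $\mathcal E_t(x_t)\ge\alpha-\epsilon_t\langle x_t,\mathbf u_t\rangle$. Condition on all signs except $\epsilon_t$. Before round $t$, changing $\epsilon_t$ shifts $(n-1)m$ scalar observations, each by at most $2\alpha$. By Lemma 4.2, the total variation distance between the two laws is at most $\sqrt2\pi\alpha n/s\le\sqrt2\pi/9<1/2$.

Since $|\langle x_t,\mathbf u_t\rangle|\le\alpha$, it follows that $\mathbf E[\epsilon_t\langle x_t,\mathbf u_t\rangle]\le\alpha/2$. Hence $\mathbf E\,\mathcal E_t(x_t)\ge\alpha/2$ in every round, and Lemma 4.1 applies.

**(d)** Use (13) without noise, so that the update is $x_{t+1}=\mathcal P_{[0,1]}((1-\eta)x_t+\eta\theta_t)$. Let $n=\lfloor\min\{1/\eta,v^{-1/2}\}\rfloor$ and $\alpha=n\sqrt v\le1$. Let $\theta_t$ repeat the following cycle of $3n$ values:

$$\frac\alpha n,\frac{2\alpha}n,\dots,\alpha;\qquad\underbrace{\alpha,\dots,\alpha}_{n};\qquad\frac{(n-1)\alpha}n,\dots,\frac\alpha n,\ -1 .$$

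The minimizer moves by at most $\sqrt v$ per round. Let $\bar x$ be the point played in round $2n+1$ of a cycle. We show that the cycle costs at least $\alpha/9$.

If $\bar x\ge\alpha/3$, the last point played in the cycle is at least $(1-\eta)^{n-1}\bar x\ge\bar x/e\ge\alpha/9$, because $\eta\le1/n$. By (15), that round costs at least $\alpha/9$.

If $\bar x<\alpha/3$, then $\bar x\ge\alpha(1-e^{-\eta n})$ forces $\eta n<1/2$. So $n=\lfloor v^{-1/2}\rfloor$ and $\alpha\ge1/2$. The point played in round $2n$ is below $\alpha/3$, since $\bar x$ is a convex combination of that point and $\alpha$. That round costs at least $2\alpha^2/9\ge\alpha/9$.

Since $3n\le3\sqrt T\le T$, there are at least $T/(6n)$ complete cycles. The total loss is at least $T\sqrt v/54$. ∎

## 6 Discussion

Under a squared path-length budget, function-value regret depends on the shape of the feasible set. On a fixed regular set with constant noise, larger batches reduce it first like $m^{-2/3}$ and then like $m^{-2/5}$. They stop helping at $m\asymp(T/V_T)^{2/3}$. In the worst case over all sets, with gradient feedback, the gain is only $m^{-1/6}$ and stops at regret $\sqrt{TV_T}$. Plain gradient descent ascent attains this worst-case rate.

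Several questions remain. We have not optimized the dependence on the condition number, on $k$ and $H$, or on the dimension in the bandit setting. Algorithm 2 needs to know $V_T$, and it queries the oracle at a point other than the one it plays. The weights in Lemma 3.3 depend on future saddle points, so that proof does not cover adaptive adversaries. Finally, we do not determine the exact rate on each individual set that is not regular.

## 7 Proof of Lemma 1.1

Properties (R1)–(R3) are preserved when $H$ is increased.

**(a)** Let $\mathcal S$ be the affine hull of the polytope. Let the $a_i$ be the signed distances, within $\mathcal S$, to the facet hyperplanes. A single point has $k=0$. Property (R1) is immediate, and any relative interior point gives (R2).

For a nonempty index set $I$, let $\mathcal Z_I=\{z\in\mathcal Z:a_i(z)=0\text{ for all }i\in I\}$. If $\mathcal Z_I$ is empty, compactness gives $\min_{p\in\mathcal Z}\max_{i\in I}a_i(p)>0$. For large $H$, this set $I$ then never arises in (R3).

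If $\mathcal Z_I$ is nonempty, we use Hoffman's theorem [Hof52]. It states that the distance to the solution set of a feasible finite linear system is at most a constant, depending on the system, times the largest violation. Thus $\mathrm{dist}(p,\mathcal Z_I)\le H_I\max_{i\in I}a_i(p)$ for $p\in\mathcal Z$. There are finitely many sets $I$, so (R3) holds for large $H$.

**(b)** Rescale $a$ so that it is $1$-Lipschitz on the set. Choose $z^\circ$ with $a(z^\circ)>0$, and take $H\ge2/a(z^\circ)$ large enough for (R1). Then (R2) holds. In (R3), if $a(p)>r$, take $z=p$. Otherwise $a(p)\le r\le a(z^\circ)/2$, and concavity gives, for $\lambda\ge0$,

$$a\big(p+\lambda(p-z^\circ)\big)\le a(p)+\lambda\big(a(p)-a(z^\circ)\big)\le r-\lambda a(z^\circ)/2 .$$

So the left side vanishes at some $\lambda\le2r/a(z^\circ)$. The corresponding point is within $2r\,\mathrm{diam}(\mathcal Z)/a(z^\circ)$ of $p$, which gives (R3) for large $H$.

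**(c)** Use the constraints of both factors, and round each factor separately. If the factors have constants $H_1$ and $H_2$, then $H=\sqrt2\max\{H_1,H_2\}$ works. ∎
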